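# First-Order Dynamics of Deep One-Class Classification: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep one-class classification (DOCC) is fitted to normal data alone and is then judged on inputs it has never seen. A recent theorem describes, to first order and with an explicit finite-width error, how gradient descent moves such inputs. Its proof passes through three trajectory lemmas and imports the perturbation theory of deep ReLU networks. We give a short proof of both parts. The trajectory bound follows from a one-step inequality for a single potential. The width dependence follows from two lemmas on ReLU gates, whose only outside tools are scalar tail bounds and nets of the sphere. We recover the theorem in full, allow twice the step size, and save a factor of the depth in two of the three error terms.

## 1 Introduction

An anomaly detector is useful only if it behaves well away from its training set. DOCC (Ruff et al., 2018) trains a network to send normal samples close to a center, and flags an input whose representation lies far from that center. To understand the detector, one must therefore know how training moves an arbitrary input.

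Anonymous (2026), called the *source paper* below, answered this question in the neural tangent regime (Jacot et al., 2018). Its main result, Theorem 1, writes the displacement as a kernel-weighted sum of training residuals plus a remainder of norm at most $E_T$. Its Theorem 5 gives $E_T$ in terms of local regularity constants, and its Propositions 1 and 2 turn this into a rate in the width.

The complete argument, however, is long. The regularity constants are taken from Zhou et al. (2026), who extend the propagation estimates of Zou et al. (2020) and Chen et al. (2021) to the whole sphere. Such estimates are delicate because a neuron that switches on or off can make neurons in every later layer switch too.

Here we prove the whole result, including the rate, without quoting any theorem about neural networks. The paper makes two contributions.

- We prove the trajectory theorem with one potential and no auxiliary lemmas (Sec. 3.1, Appendix B).
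- We prove its finite-width form by a direct argument in which switched neurons produce no additive error in the forward pass (Sec. 3.2, Appendix C).

Sec. 3.3 compares the argument with earlier proofs, and Appendix A credits the ideas it borrows.

## 2 Deep One-Class Classification

We use the model of the source paper. Unmarked norms are Euclidean.

**Deep ReLU network.** The parameters are $\mathbf W=(W^1,\dots,W^L)$, with $W^1\in\mathbb R^{m\times d}$ and $W^\ell\in\mathbb R^{m\times m}$ for $\ell\ge2$. With $\sigma(u)=\max\{u,0\}$, set
$$h_0=x,\qquad h_\ell=\sqrt{2/m}\,\sigma(W^\ell h_{\ell-1}),\qquad \phi_{\mathbf W}(x)=Ah_L,$$
where $A\in\{\pm1\}^{s\times m}$ is not trained. The parameter Jacobian $J_{\mathbf W}(x)$ is computed by backpropagation with $\sigma'(0)=0$. We write $J_0=J_{\mathbf W(0)}$.

**Objective and training.** Given samples $x_1,\dots,x_n$, a center $\mathbf c\in\mathbb R^s$ and $\lambda\ge0$, let
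$$F(\mathbf W)=\frac1{2n}\sum_{i=1}^n\|\phi_{\mathbf W}(x_i)-\mathbf c\|^2+\frac\lambda2\|\mathbf W\|^2,\qquad \mathbf W(t+1)=\mathbf W(t)-\eta\nabla F(\mathbf W(t)).$$
The residuals are $r_i(t)=\phi_{\mathbf W(t)}(x_i)-\mathbf c$. The initial loss is $\mathcal L_0=\frac1{2n}\sum_i\|r_i(0)\|^2$.

**Gaussian initialization.** Where we assume it, the entries of $\mathbf W(0)$ are standard normal, those of $A$ are uniform signs, all are independent, and inputs lie on $\mathbb S^{d-1}$.

## 3 A Direct View of the Training Dynamics

The first-order displacement of an input $x$, and its remainder, are
$$u_T(x)=-\frac\eta n\sum_{t<T}\sum_{i=1}^nJ_0(x)J_0(x_i)^\top r_i(t),\qquad \rho_T(x)=\phi_{\mathbf W(T)}(x)-\phi_{\mathbf W(0)}(x)-u_T(x).$$
This section states the results and explains the ideas. Exact hypotheses and complete proofs are in Appendices B and C.

### 3.1 How One Potential Controls the Trajectory

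**Theorem 1 (Displacement of an unseen input).** *Under local regularity of the network and conditions on $\eta$ and $\lambda$, we have $\|\rho_T(x)\|\le E_T$, with the same $E_T$ as in the source paper.*

The remainder depends on how far the weights travel and on the sum of the residual norms. We therefore track
$$\Phi_t=\|\mathbf W(t)-\mathbf W(0)\|^2+\eta B\sum_{\tau<t}y_\tau,$$
where $y_\tau$ is the root-mean-square residual and $B=3\sqrt{\mathcal L_0/2}$. A large residual pushes the weights back toward initialization, which pays for the growth of the sum. Completing one square gives $\Phi_{t+1}-\Phi_t\le8\eta\mathcal L_0$, and this bounds both quantities.

### 3.2 Why Switched Neurons Do Not Cascade

**Theorem 2 (Finite-width error).** *Under Gaussian initialization and the conditions of Theorem 1, polynomial width suffices for*
$$E_T\lesssim\mathrm{Poly}(s,L,\eta T,\mathcal L_0)\,(m^{-1/6}+\lambda m)$$
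*to hold with high probability, simultaneously for all inputs.*

For any two preactivation vectors, $\sigma(g')-\sigma(g)=\Gamma(g'-g)$, where $\Gamma$ is a diagonal matrix of secant slopes in $[0,1]$. A weight perturbation thus travels exactly through a linear network with gates $\Gamma$. These differ from the initial gates only at switched neurons.

We bound all linear networks with few altered gates in advance. Convexity reduces the slopes to $0$ and $1$, a sign symmetry makes the initial gates independent of the weights, and a union bound covers the remaining choices. Induction over the layers then shows that few neurons switch.

### 3.3 What the Proof No Longer Needs

For Theorem 1, the source paper uses convexity of the loss in the outputs to derive a distance recursion. It runs an induction, sums the recursion to bound the total loss, and converts this into a sum of residual norms by Cauchy–Schwarz over samples and over time. The potential $\Phi_t$ replaces that chain. We keep the squared distance and the final linearization, so this part streamlines the original argument.

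The larger saving is in Theorem 2. The standard route (Allen-Zhu et al., 2019, Secs. 7–8) propagates perturbations through the *initial* gates, so each switched neuron feeds a new error into later layers. Controlling this feedback takes three further steps:

- bounds for matrix products between two sparse vectors;
- a splitting of each perturbation into an $\ell_2$-small part and an $\ell_\infty$-small part;
- a separate perturbation lemma for the products themselves.

Our proof needs none of them. Uniformity over inputs also needs no separate continuity estimate, because a change of input enters as one more perturbation of the first layer.

## 4 Conclusion and Limitations

The first-order description of DOCC, including its width dependence, rests on one potential and two elementary lemmas. The detection criterion of the source paper (its Theorem 3) follows by the triangle inequality. We do not revisit its results on contraction, kernel concentration or anomaly supervision. As in the source paper, $u_T$ uses the realized residuals, and the required widths are far above those used in practice.

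# Appendix

## A Further Related Work

**Distance potentials.** Tracking the squared distance to a reference point is classical for least squares (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). Ji & Telgarsky (2020), Chen et al. (2021) and the source paper apply it to ReLU networks. Oymak & Soltanolkotabi (2019) use potentials that combine distance with the residual norm, under a lower bound on the singular values of the Jacobian.

**Gates of random ReLU networks.** The sign symmetry that makes gates independent is due to Hanin & Nica (2020, Proposition 2), and we reprove the form we need. Secant gates, and the counting of switches through small preactivations, appear in Allen-Zhu et al. (2019).

The closest precedent for Lemma 1(b) is Bartlett et al. (2021). They combine independent gates with a union bound over sparse gate changes, for input perturbations and with constants exponential in the depth. Related uniform estimates appear in Buchanan et al. (2021), Dirksen et al. (2025) and Lemma 6.1 of arXiv:2612.17802. Li et al. (2025) pass from finite sets to the sphere with a net of mesh $C^{-L}m^{-1/2}$.

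Our contribution is to apply the union bound to the secant gates, which removes the feedback described in Sec. 3.3. We also use the sign symmetry to decouple the forward and backward vectors, which gives the rate without logarithmic factors.

## B Formal Guarantees for Sec. 3.1

Let $\|\mathbf W\|_{\mathrm{op},\infty}=\max_\ell\|W^\ell\|_{\mathrm{op}}$, which is at most $\|\mathbf W\|$. Let $\mathcal B_R$ be the closed ball of radius $R$ about $\mathbf W(0)$ in this norm. The following hypothesis is that of the source paper.

**Assumption 1 (Regularity at radius $R$).** *We have $\|\mathbf W(0)\|\le M_0$. For all $z\in\{x_1,\dots,x_n,x\}$ and $\mathbf W,\widetilde{\mathbf W}\in\mathcal B_R$,*
$$\|J_0(z)\|_{\mathrm{op}}\le G_0,\qquad \|J_{\mathbf W}(z)-J_0(z)\|_{\mathrm{op}}\le\varepsilon_{\rm grad},$$
$$\|\phi_{\widetilde{\mathbf W}}(z)-\phi_{\mathbf W}(z)-J_{\mathbf W}(z)(\widetilde{\mathbf W}-\mathbf W)\|\le\varepsilon_{\rm lin}\|\widetilde{\mathbf W}-\mathbf W\|_{\mathrm{op},\infty}.$$

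**Theorem 3 (Restatement of Theorem 1).** *Let Assumption 1 hold at $R=\sqrt{8\eta T\mathcal L_0}$, and suppose that*
$$\eta(G_0+\varepsilon_{\rm grad})^2\le\tfrac14,\qquad \varepsilon_{\rm lin}R\le\sqrt{\mathcal L_0/2},\qquad \lambda RM_0+\eta\lambda^2(M_0+R)^2\le\tfrac12\mathcal L_0.\tag{1}$$
*Then*
$$\|\rho_T(x)\|\le E_T:=\varepsilon_{\rm lin}R+4\eta TG_0\varepsilon_{\rm grad}\sqrt{\mathcal L_0}+\eta\lambda TG_0(M_0+R).$$

This is Theorem 5 of the source paper, with its step-size constant $1/8$ relaxed to $1/4$.

*Proof.* Stack the vectors $r_i(t)/\sqrt n$ into $\mathbf r_t$ and the matrices $J_{\mathbf W(t)}(x_i)/\sqrt n$ into $\mathbf J_t$. The stacks inherit the bounds of Assumption 1, and the gradient at step $t$ is $\nabla_t=\mathbf J_t^\top\mathbf r_t+\lambda\mathbf W(t)$. Put $V_t=\mathbf W(t)-\mathbf W(0)$, $y_t=\|\mathbf r_t\|$ and $B=3\sqrt{\mathcal L_0/2}$. We claim that
$$\Phi_t=\|V_t\|^2+\eta B\sum_{\tau<t}y_\tau\le8\eta t\mathcal L_0\qquad(0\le t\le T).\tag{2}$$

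We have $\Phi_0=0$. If (2) holds at some $t<T$, then $\|V_t\|\le R$. Linearizing at $\mathbf W(t)$ and evaluating at $\mathbf W(0)$ gives $\|\mathbf r_t-\mathbf J_tV_t\|\le\sqrt{2\mathcal L_0}+\varepsilon_{\rm lin}R\le B$. Hence
$$\langle V_t,\nabla_t\rangle\ge y_t^2-By_t-\lambda RM_0,\qquad\text{while}\qquad \eta\|\nabla_t\|^2\le\tfrac12y_t^2+2\eta\lambda^2(M_0+R)^2.$$
By the last condition in (1),
$$\frac{\Phi_{t+1}-\Phi_t}{\eta}=-2\langle V_t,\nabla_t\rangle+\eta\|\nabla_t\|^2+By_t\le3By_t-\tfrac32y_t^2+\mathcal L_0\le\tfrac32B^2+\mathcal L_0\le8\mathcal L_0.$$
This proves (2).

It follows that $\|V_t\|\le R$ for all $t\le T$, and that $\sum_{t<T}y_t\le8T\mathcal L_0/B\le4T\sqrt{\mathcal L_0}$. (If $\mathcal L_0=0$, then (2) forces $V_t=0$, so every $y_t$ vanishes.) Since $V_T=-\eta\sum_{t<T}\nabla_t$ and $u_T(x)=-\eta J_0(x)\sum_{t<T}\mathbf J_0^\top\mathbf r_t$,
$$\rho_T(x)=\big[\phi_{\mathbf W(T)}(x)-\phi_{\mathbf W(0)}(x)-J_0(x)V_T\big]-\eta J_0(x)\sum_{t<T}(\mathbf J_t-\mathbf J_0)^\top\mathbf r_t-\eta\lambda J_0(x)\sum_{t<T}\mathbf W(t).$$
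These three terms are bounded, in order, by the three terms of $E_T$. ∎

## C Formal Guarantees for Sec. 3.2

We now verify Assumption 1 under Gaussian initialization. The constants $c,C$, and those hidden in $\lesssim$, are absolute. We use two textbook facts (Vershynin, 2018, Chapters 2 and 4).

- **Tails.** If $Y$ is $\chi^2_N$ or $\mathrm{Binomial}(N,\frac12)$, $N\le M$ and $0<\epsilon\le1$, then $\mathbb P(|Y-\mathbb EY|>\epsilon M)\le2e^{-c\epsilon^2M}$.
- **Nets.** For $0<\epsilon<1$, the sphere $\mathbb S^{N-1}$ has an $\epsilon$-net of at most $(3/\epsilon)^N$ points. For any matrix $Q$ with $N$ columns, $\|Q\|_{\rm op}\le2\max_u\|Qu\|$, where $u$ ranges over a $\frac12$-net.

**Parameters.** Let $\delta\in(0,1)$ and $R\ge1$. The width conditions are
$$m\ge C_*\big(d\log m+\log(2s/\delta)\big)^{3/2},\tag{3}$$
$$m\ge C_*L^{11}R^2\log^3m.\tag{4}$$
Set
$$\theta=(LR/\sqrt m)^{1/3},\qquad k=\lfloor c_0m/(L^3\log m)\rfloor.$$
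We first choose the absolute constant $c_0$ small and then choose $C_*$ large. Then $m$ is large, $d\le m$, $k\ge1$, and both $m\theta^2$ and $m/L^2$ are at least $m^{2/3}$. Condition (4) says that $\theta^2\le C_*^{-1/3}/(L^3\log m)$. We may therefore assume that
$$L\theta\ \text{ and }\ \theta^2m/k\ \text{ are smaller than any prescribed absolute constant.}\tag{5}$$

**Forward and backward vectors.** Fix $z\in\mathbb S^{d-1}$ and an output coordinate $j$. Let $a$ be row $j$ of $A$ divided by $\sqrt m$, viewed as a column, and let $U_\ell=\sqrt{2/m}\,W^\ell(0)$. Starting from $h_0=z$ and $b_L=a$, define
$$g_\ell=U_\ell h_{\ell-1},\qquad h_\ell=D_\ell g_\ell,\qquad q_\ell=D_\ell b_\ell,\qquad b_{\ell-1}=U_\ell^\top q_\ell,\tag{6}$$
with gates $D_\ell=\operatorname{diag}(\mathbf 1\{g_\ell>0\})$. Then $\nabla_{W^\ell}\phi_{\mathbf W(0),j}(z)=\sqrt2\,q_\ell h_{\ell-1}^\top$.

Call $\Gamma=(\Gamma_1,\dots,\Gamma_L)$ *admissible* if each $\Gamma_\ell$ is diagonal, has entries in $[0,1]$, and differs from $D_\ell$ in at most $k$ entries. Write
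$$P^\Gamma_{\ell p}=(U_\ell\Gamma_{\ell-1})\cdots(U_{p+1}\Gamma_p)\quad(p<\ell),\qquad P^\Gamma_{\ell\ell}=I.$$
A subscript $S\subseteq[m]$ selects coordinates of a vector or rows of a matrix.

The first lemma contains all the probabilistic work for a fixed input.

**Lemma 1.** *With probability at least $1-e^{-cm^{2/3}}$, the following hold for all $1\le p\le\ell\le L$.*

*(a) $\|U_\ell\|_{\rm F}\le2\sqrt m$, $\ \frac12\le\|h_\ell\|^2\le2$, and $\|q_\ell\|^2\le2$.*

*(b) For every admissible $\Gamma$, we have $\|(P^\Gamma_{\ell p})_S\|_{\rm op}\le3$ whenever $|S|\le k$, and $\|P^\Gamma_{\ell p}\|_{\rm op}\le1/\theta$.*

*(c) Every $S$ with $\|(g_\ell)_S\|\le12\theta^3$ satisfies $|S|<k$ and $\|(b_\ell)_S\|\lesssim\theta$.*

*Proof.* **Independent gates.** Let $\Sigma_1,\dots,\Sigma_L$ be diagonal matrices of fresh uniform signs, and let $\Sigma_0=I$. Put $\widetilde U_\ell=\Sigma_\ell U_\ell\Sigma_{\ell-1}$ and $\widetilde a=\Sigma_La$.

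Condition on $(U_p,\Sigma_p)_{p<\ell}$. Then $\widetilde U_\ell$ has the law of $U_\ell$ and is independent of $\Sigma_\ell$. Also,
$$g_\ell=\Sigma_\ell\big(\widetilde U_\ell\Sigma_{\ell-1}h_{\ell-1}\big).$$
If $h_{\ell-1}\ne0$, the vector in parentheses almost surely has no zero entry. The diagonal of $D_\ell$ then consists of independent fair bits, independent of $\widetilde U_\ell$. If $h_{\ell-1}=0$, redefine $D_\ell=(I+\Sigma_\ell)/2$ to get the same conclusion. This changes no forward vector and never occurs when (a) holds. Finally, $\widetilde a$ is independent of all the $U_\ell$ and $\Sigma_\ell$. Thus $\widetilde U_1,D_1,\dots,\widetilde U_L,D_L,\widetilde a$ are mutually independent.

Replace $(U,a)$ by $(\widetilde U,\widetilde a)$ in (6), keeping the gates. This multiplies $g_\ell,h_\ell,b_\ell,q_\ell$ by $\Sigma_\ell$ and turns $P^\Gamma_{\ell p}$ into $\Sigma_\ell P^\Gamma_{\ell p}\Sigma_p$. Statements (a)–(c) are unaffected. So we may prove them for the recursion (6) with gates that are fair bits independent of $(U,a)$.

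**Parts (a) and (b).** The Frobenius bound is the chi-square tail with $M=m^2$. Except with probability $2Le^{-cm/L^2}$, each $D_\ell$ has rank within $m/(16L)$ of $m/2$. Condition on such gates. Since $k\le m/(16L)$, each matrix $\Pi$ in an admissible $\{0,1\}$-valued sequence has rank within $m/(8L)$ of $m/2$.

Let $U$ have independent $\mathcal N(0,2/m)$ entries, and let $v$ be a unit vector independent of $U$. Then $\|\Pi Uv\|^2$ has the law of $\frac2m\chi^2_{\operatorname{rank}\Pi}$. It lies within $\frac1{2L}$ of $1$, except with probability $2e^{-cm/L^2}$. A product of at most $L$ independent factors of this kind therefore multiplies the squared norm of a fixed vector by a number in $[\frac12,2]$, except with probability $2Le^{-cm/L^2}$.

Applied to the products defining $h_\ell$ and $q_\ell$, this gives (a). For a fixed unit vector $u$ and a fixed admissible $\{0,1\}$-valued $\Gamma$, it gives $\|(P^\Gamma_{\ell p})^\top u\|\le\sqrt2$.

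Take a union bound over $\ell$, $p$, these $\Gamma$, the sets $S$ of size $k$, and a $\frac12$-net of the unit vectors supported on each $S$. The number of choices is at most
$$L^2(m+1)^{kL}m^k6^k\le e^{Cc_0m/L^2},$$
which the tail absorbs when $c_0$ is small. Hence $\|(P^\Gamma_{\ell p})_S\|_{\rm op}\le2\sqrt2\le3$.

The matrix $P^\Gamma_{\ell p}$ is affine in each gate entry separately, so this norm is convex in each entry. We can thus move the altered entries to $0$ or $1$, one at a time, without decreasing the norm. This extends the bound to every admissible $\Gamma$. Splitting the rows into blocks of size at most $k$ then gives $\|P^\Gamma_{\ell p}\|_{\rm op}\le3\sqrt{\lceil m/k\rceil}\le1/\theta$, by (5).

**Part (c).** For $\ell<L$, condition on everything except $U_\ell$ and $U_{\ell+1}$. With independent gates, this fixes $h_{\ell-1}$ and $q_{\ell+1}$. We can therefore write
$$g_\ell=\sqrt{2/m}\,\|h_{\ell-1}\|\,\zeta,\qquad b_\ell=\sqrt{2/m}\,\|q_{\ell+1}\|\,\gamma,$$
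with independent standard Gaussian vectors $\zeta$ and $\gamma$. For $\ell=L$, take instead the sign vector $\gamma=\sqrt m\,a$. In both cases, (a) gives $\zeta_i^2\le m(g_\ell)_i^2$ and $m(b_\ell)_i^2\le4\gamma_i^2$.

Let $X_i=\max\{0,\,1+\gamma_i^2-\theta^{-4}\zeta_i^2\}$. Given $\gamma_i$, this is nonzero with probability at most $\theta^2\sqrt{1+\gamma_i^2}$. Hence
$$\mathbb Ee^{X_i/4}\le1+\theta^2\,\mathbb E\Big[\sqrt{1+\gamma_i^2}\;e^{(1+\gamma_i^2)/4}\Big]\le e^{C\theta^2}.$$
By independence and Markov's inequality, $\sum_iX_i\lesssim m\theta^2$ except with probability $e^{-m\theta^2}$. On this event and (a), every $S$ as in (c) satisfies
$$|S|+m\|(b_\ell)_S\|^2\le4\sum_{i\in S}(1+\gamma_i^2)\le4\sum_{i=1}^mX_i+4m\theta^{-4}\|(g_\ell)_S\|^2\lesssim m\theta^2.$$
Together with (5), this gives (c). All the failure probabilities sum to at most $e^{-cm^{2/3}}$, after decreasing $c$. ∎

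The second lemma is deterministic. It perturbs the weights and the input together.

**Lemma 2.** *Suppose that (a)–(c) hold. For every $\mathbf W\in\mathcal B_R$, every unit vector $z'$ with $\|z'-z\|\le1/m$, and every $\ell$,*
$$\|\nabla_{W^\ell}\phi_{\mathbf W,j}(z')-\nabla_{W^\ell}\phi_{\mathbf W(0),j}(z)\|_{\rm F}\lesssim L\theta.$$

*Proof.* Primes denote the quantities in (6) at $(\mathbf W,z')$. Let $\Delta_\ell=U'_\ell-U_\ell$, so that $\|\Delta_\ell\|_{\rm op}\le\sqrt2\,\theta^3/L$. Let $S_\ell$ be the set of neurons at which $D'_\ell$ and $D_\ell$ differ.

**Forward pass.** Let $\Gamma_\ell$ agree with $D_\ell$ outside $S_\ell$. For $i\in S_\ell$, let its entry be the secant slope of $\sigma$ between $(g_\ell)_i$ and $(g'_\ell)_i$. Then $h'_\ell-h_\ell=\Gamma_\ell(g'_\ell-g_\ell)$, and so
$$g'_\ell-g_\ell=\sum_{p\le\ell}P^\Gamma_{\ell p}e_p,\qquad e_1=\Delta_1z'+U_1(z'-z),\qquad e_p=\Delta_ph'_{p-1}\ \ (p\ge2).\tag{7}$$
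We show by induction on $\ell$ that
$$|S_\ell|<k,\qquad \|(g_\ell)_{S_\ell}\|\le12\theta^3,\qquad \|h'_\ell-h_\ell\|\le4\theta^2.\tag{8}$$

Assume (8) for all layers before $\ell$. Then $\|h'_p\|\le2$ for $p<\ell$, so $\|e_p\|\le4\theta^3/L$ for $p\le\ell$. For $p=1$, this uses $\|U_1(z'-z)\|\le2/\sqrt m\le2\theta^3/L$. The products in (7) involve only gates before layer $\ell$, so (b) applies to them. Its second bound gives
$$\|h'_\ell-h_\ell\|\le\|g'_\ell-g_\ell\|\le4\theta^2.$$

Now choose $S\subseteq S_\ell$ of size $\min\{k,|S_\ell|\}$. A preactivation whose gate switches moves by at least its own magnitude. The first bound in (b) thus gives
$$\|(g_\ell)_S\|\le\|(g'_\ell-g_\ell)_S\|\le12\theta^3.$$
By (c), $|S|<k$, and therefore $S=S_\ell$. This proves (8). In particular, $D'$ is admissible, and $\|(b_\ell)_{S_\ell}\|\lesssim\theta$ by (c).

**Backward pass.** Subtracting the two backward recursions gives
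$$q'_\ell-q_\ell=D'_\ell U_{\ell+1}^\top(q'_{\ell+1}-q_{\ell+1})+(D'_\ell-D_\ell)b_\ell+D'_\ell\Delta_{\ell+1}^\top q'_{\ell+1},$$
where terms with index $L+1$ are zero. Unrolling,
$$q'_\ell-q_\ell=\sum_{p\ge\ell}(P^{D'}_{p\ell})^\top\Big[(D'_p-D_p)b_p+D'_p\Delta_{p+1}^\top q'_{p+1}\Big].$$
The first vector in the bracket is supported on $S_p$. Apply the first bound in (b) to it, and the second bound to the other vector. For $\mu=\max_\ell\|q'_\ell-q_\ell\|$, this yields
$$\mu\le CL\theta+\sqrt2\,\theta^2(\sqrt2+\mu),$$
so $\mu\lesssim L\theta$. Since also $\|h'_0-h_0\|\le1/m\le4\theta^2$, for every $\ell$ we get
$$\|q'_\ell(h'_{\ell-1})^\top-q_\ell h_{\ell-1}^\top\|_{\rm F}\le2\mu+4\sqrt2\,\theta^2\lesssim L\theta.\qquad∎$$

**Proposition 1 (Verification of Assumption 1).** *Assume (3). With probability at least $1-\delta$, simultaneously for all $R\ge1$ satisfying (4), Assumption 1 holds at every point of $\mathbb S^{d-1}$ with*
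$$M_0\lesssim\sqrt L\,m,\qquad G_0\lesssim\sqrt{sL},$$
$$\varepsilon_{\rm grad}\lesssim\sqrt s\,L^{11/6}R^{1/3}m^{-1/6},\qquad \varepsilon_{\rm lin}\lesssim\sqrt s\,L^{7/3}R^{1/3}m^{-1/6}.$$

*Proof.* Rounding $R$ up changes only absolute constants, so it suffices to treat integer radii. At most $m$ of them occur. Apply Lemma 1 to each such radius, each $j\in[s]$, and each $z$ in a $(1/m)$-net of the sphere. By (3), the total failure probability is at most $sm(3m)^de^{-cm^{2/3}}\le\delta$. Part (a) gives the bound on $M_0$.

Given any unit vector $z'$, use Lemma 2 to compare both $(\mathbf W,z')$ and $(\mathbf W(0),z')$ with $(\mathbf W(0),z)$, where $z$ is a nearest net point. With (a) and (5), we obtain
$$\|\nabla_{W^\ell}\phi_{\mathbf W(0),j}(z')\|_{\rm F}\lesssim1,\qquad \|\nabla_{W^\ell}\phi_{\mathbf W,j}(z')-\nabla_{W^\ell}\phi_{\mathbf W(0),j}(z')\|_{\rm F}\lesssim L\theta.\tag{9}$$
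Summing squares over $\ell$ and $j$ gives $G_0\lesssim\sqrt{sL}$ and $\varepsilon_{\rm grad}\lesssim\sqrt s\,L^{3/2}\theta$.

For $\varepsilon_{\rm lin}$, consider the segment $\mathbf W_\tau=\mathbf W+\tau(\widetilde{\mathbf W}-\mathbf W)$, which lies in $\mathcal B_R$. By induction over the layers, each preactivation $g$ is continuous and piecewise polynomial in $\tau$. After a finite subdivision of $[0,1]$, it is positive, negative or identically zero on each open piece. In all three cases $\frac{d}{d\tau}\sigma(g)=\mathbf 1\{g>0\}\frac{dg}{d\tau}$. Backpropagation therefore gives the true derivative along the segment at all but finitely many $\tau$. So coordinate $j$ of the linearization error equals
$$\int_0^1\sum_{\ell=1}^L\big\langle\nabla_{W^\ell}\phi_{\mathbf W_\tau,j}(z')-\nabla_{W^\ell}\phi_{\mathbf W,j}(z'),\ \widetilde W^\ell-W^\ell\big\rangle\,d\tau.$$
Each gradient difference has rank at most two, so by (9) its nuclear norm is $\lesssim L\theta$. Duality with the operator norm gives $\varepsilon_{\rm lin}\lesssim\sqrt s\,L^2\theta$. It remains to substitute $\theta=L^{1/3}R^{1/3}m^{-1/6}$. ∎

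For the final statement, take the smallest constants for which Assumption 1 holds. If (1) holds for any valid constants, it holds for these.

**Theorem 4 (Restatement of Theorem 2).** *Assume Gaussian initialization and (3). With probability at least $1-\delta$, the following holds for all training samples and test inputs $x$ on $\mathbb S^{d-1}$, and all centers $\mathbf c$. If $R=\sqrt{8\eta T\mathcal L_0}\ge1$ satisfies (4), and (1) holds, then*
$$\|\rho_T(x)\|\le E_T\lesssim\Big(\sqrt s\,(\eta T)^{2/3}+s\,(\eta T)^{7/6}\Big)L^{7/3}\mathcal L_0^{2/3}m^{-1/6}+\eta\lambda T\sqrt{sL}\,\Big(\sqrt L\,m+\sqrt{\eta T\mathcal L_0}\Big).$$

*Proof.* Proposition 1 holds for all permitted radii at once, so it applies to this $R$, even though $R$ depends on the initialization. Insert its four bounds into Theorem 3. ∎

This recovers Proposition 2 of the source paper. The depth factor improves from $L^{10/3}$ to $L^{7/3}$ in the term with $(\eta T)^{7/6}$, and from $L^{3/2}$ to $L^{1/2}$ in front of the weight-decay term.
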